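\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\U{{\mathbb U}}
\def\V{{\mathbb V}}
\def\W{{\mathbb W}}
\def\I{{\mathbb I}}
\def\X{{\mathbb X}}
\def\Y{{\mathbb Y}}
\def\eps{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title[How many dual Lukacs regressions are needed?]{HOW MANY DUAL LUKACS REGRESSIONS ARE NEEDED FOR NON-COMMUTATIVE VARIABLES?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\U,\V$ be bounded, free and non-scalar, with spectra in $[0,1)$ and $(0,\infty)$, and put $\X=\V^{1/2}\U\V^{1/2}$, $\Y=\V-\X$. Szpojankowski proved that constant regressions of $\Y$ and $\Y^{-1}$ on $\X$ force $\U$ to be free binomial and $\V$ to be free Poisson. We keep one of these two conditions and count how many others are needed. For order $1$ we construct a pair with different distributions for which a whole hyperplane of functions of $\Y$, containing $\Y$, has constant regression. For order $-1$ this is impossible: among Laurent polynomials of orders from $-m\le-1$ to $n\ge0$, any $\lceil (m+n)/2\rceil+1$ independent constant regressions which include $\Y^{-1}$ give the characterization. A second example shows that this number is optimal when $m-n\in\{0,1,2\}$.
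\end{abstract}
\maketitle

\section{Introduction}

By the theorem of Lukacs \cite{Lukacs}, independent, positive, non-degenerate random variables $X,Y$ are gamma distributed as soon as $U=X/(X+Y)$ is independent of $V=X+Y$. Bobecka and Weso\l{}owski \cite{BW} found a dual regression version. They start from independent $U\in(0,1)$ and $V>0$, and they obtain the beta and gamma laws from constancy of two conditional moments of $Y=V(1-U)$ given $X=UV$. The orders of these moments are $(1,2)$, $(-1,1)$ or $(-2,-1)$. More general polynomial regressions were considered by Huang and Chang \cite{HC}, who prescribe a beta law for $U$ and arrive at mixtures of gamma laws.

In free probability one takes free $\U,\V$ and
\be\label{XY}
\X=\V^{1/2}\,\U\,\V^{1/2},\qquad \Y=\V^{1/2}(\I-\U)\V^{1/2}.
\ee
The conclusion is then that $\U$ is free binomial and $\V$ is free Poisson. This was proved in \cite{SW} for the orders $(1,2)$ and in \cite{Sz} for the orders $(-1,1)$ and $(-2,-1)$. Later papers \cite{EFS,SW2} gave shorter proofs, based on subordination and Boolean cumulants, and allowed unbounded variables in the first two cases. They concern the same three pairs of orders. A condition of third degree appears in \cite{Ej}, in the additive Laha--Lukacs problem.

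These theorems identify two distributions from two functional equations. One may therefore expect that other regressions would do equally well, at least if enough of them are assumed. We determine how far this is true. For $m,n\ge0$ let $N_{m,n}$ be the dimension of the space
\be\label{Nmn}
\left\{f\in\operatorname{span}\{y^k:\,-m\le k\le n,\ k\ne0\}:\ \varphi(f(\Y)|\X)\in\C\,\I\right\}.
\ee
Thus $N_{m,n}\le m+n$, and the three known theorems assume $N_{m,n}=m+n=2$. We work under the hypotheses of \cite{Sz}, with non-scalar variables. The two conditions of orders $1$ and $-1$ turn out to have very different strength.

\begin{itemize}
\item If the regression of order $1$ is constant, then in general no condition can be spared. We construct a single pair, with $\U$ not free binomial and $\V$ not free Poisson, such that $\varphi(f(\Y)|\X)$ is constant for all $f$ in a hyperplane containing $f(y)=y$ (Theorem \ref{th1}). In particular $N_{m,n}\ge m+n-1$ for all $m,n$. As a consequence, a continuous function can replace $y^{-1}$ in \cite[Theorem 4.1]{Sz} only if it is strictly convex or strictly concave (Corollary \ref{convex}).
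\item If the regression of order $-1$ is constant, then the characterization holds as soon as $N_{m,n}>\lceil (m+n)/2\rceil$ for some $m\ge1$, $n\ge0$ (Theorem \ref{th2}). The two theorems of \cite{Sz} are the case $m+n=2$.
\item The last bound cannot be lowered for any value of $m+n$. We construct a pair, again with other distributions, which has constant regression of order $-1$ and $N_{m,n}=\lceil (m+n)/2\rceil$ whenever $m\ge 1$ and $m-n\in\{0,1,2\}$ (Theorem \ref{th3}).
\end{itemize}

The regressions in our examples are linear combinations of powers. We do not decide which further pairs of pure powers give a characterization, nor whether the bound of Theorem \ref{th2} is attained for other values of $m-n$.

Section 2 fixes the terminology. Section 3 contains an identity which computes regressions of all orders at once, together with two lemmas. The theorems are stated and proved in Section 4.

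\section{Preliminaries}

We refer to \cite{NS} for background. Throughout, $(\mathcal A,\varphi)$ is a $W^*$-probability space with a faithful normal tracial state, and $\varphi(\cdot|\X)$ is the conditional expectation onto the von Neumann algebra generated by $\X$ and $\I$. Any two compactly supported distributions are realized by free variables in such a space.

We call a pair $(\U,\V)$ \emph{admissible} if $\U,\V$ are free and self-adjoint, neither is a multiple of $\I$, the spectrum of $\U$ lies in $[0,1)$, and the spectrum of $\V$ lies in $(0,\infty)$. The variables $\X,\Y$ are always given by \eqref{XY}. Both are positive, $\X\ne0$, and $\Y$ is invertible. A function $f$ \emph{has constant regression} if $\varphi(f(\Y)|\X)\in\C\,\I$.

The $S$-transform of a positive variable $\X\neq0$ is determined near $p=0$ by
\be\label{Sdef}
z=\frac{1+p}{p\,S_\X(p)},\qquad\text{where}\quad p=\varphi\left(\X(z-\X)^{-1}\right)
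\ee
and $|z|$ is large. Equivalently, $p\mapsto pS_\X(p)$ is the inverse of $g\mapsto\sum_{k\ge1}\mathcal R_k(\X)g^k$, where $\mathcal R_k$ are the free cumulants. The $S$-transform determines the distribution, and in \eqref{XY} we have $S_\X=S_\U S_\V$.

The free Poisson distribution $\nu(\lambda,\alpha)$ and the free binomial distribution $\beta(\sigma,\theta)$ have the $S$-transforms (see \cite[Section 2.3]{SW2})
\be\label{Slaws}
S_{\nu(\lambda,\alpha)}(p)=\frac1{\alpha(\lambda+p)},\qquad S_{\beta(\sigma,\theta)}(p)=1+\frac{\theta}{\sigma+p}.
\ee
For $\lambda>1$ the support of $\nu(\lambda,\alpha)$ is the interval with endpoints $\alpha(\sqrt\lambda\pm1)^2$. For $\sigma,\theta>1$ the support of $\beta(\sigma,\theta)$ is the subinterval of $(0,1)$ with endpoints $\big(\sqrt{\sigma(\sigma+\theta-1)}\pm\sqrt\theta\big)^2/(\sigma+\theta)^2$.

\section{Auxiliary results}

For an admissible pair we put
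\begin{align*}
G(z)&=\varphi\left((z-\X)^{-1}\right),& P(z)&=zG(z)-1,& \xi(z)&=\varphi\left(\Y(z-\X)^{-1}\right),\\
H(w)&=\varphi\left((w-\Y)^{-1}\right),& Q(w)&=wH(w)-1,& \eta(w)&=\varphi\left(\X(w-\Y)^{-1}\right),
\end{align*}
and
$$
\Phi(z,w)=\varphi\left((z-\X)^{-1}(w-\Y)^{-1}\right).
$$
Closely related formulas for products of two resolvents are known in bi-free probability \cite{Vo2,Sk}. We derive the one we need from Voiculescu's liberation derivation \cite{Vo1}.

\begin{proposition}\label{kernel}
For $z$ and $w$ outside the spectra of $\X$ and $\Y$, respectively,
\be\label{main}
(P+\eta)(w\Phi-G)=(Q+\xi)(z\Phi-H).
\ee
Moreover, $\xi=P\,(S_\U(P)-1)$ for large $|z|$.
\end{proposition}

\begin{proof}
On polynomials in two non-commuting letters, which we denote by $\U,\V$, consider the derivation given by $\delta\U=\U\otimes\I-\I\otimes\U$ and $\delta\V=0$. Here $a(b\otimes c)d=ab\otimes cd$. Then $\delta a=a\otimes\I-\I\otimes a$ for every polynomial $a$ in $\U$. If $\delta$ is applied to an alternating product of centered polynomials in $\U$ and in $\V$, each resulting tensor has a leg which is a non-empty product of the same kind. Such products and $\I$ span the algebra, so freeness gives $(\varphi\otimes\varphi)\circ\delta=0$.

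Let $\W=\I-\U$, and regard $R=(z-\U\V)^{-1}$ and $T=(w-\W\V)^{-1}$ as power series in $1/z$ and $1/w$. We have
\begin{align*}
\delta(\V RT)={}&\V R\U\otimes\V RT-\V R\otimes\U\V RT\\
&+\V RT\W\otimes\V T-\V RT\otimes\W\V T.
\end{align*}
Conjugation by $\V^{1/2}$ takes $\U\V$ to $\X$ and $\W\V$ to $\Y$, and it fixes $\V=\X+\Y$. With $a=z\Phi-H$ and $b=w\Phi-G$, traciality therefore yields
$$
P(a+b)-(P+\xi)a+b(Q+\eta)-(a+b)Q=0.
$$
This is \eqref{main} for large $|z|,|w|$. The general case follows by analytic continuation.

For the second claim we argue as in \cite{SW}. Expanding according to the block of the first letter gives
$$
\varphi((\U\V)^n)=\sum_{k=1}^n\mathcal R_k(\U)\sum_{j_1+\dots+j_k=n-k}\ \prod_{i=1}^k\varphi\left(\V(\U\V)^{j_i}\right).
$$
Multiplying by $z^{-n}$ and summing over $n\ge1$, we get $P=\sum_k\mathcal R_k(\U)(P+\xi)^k$. Thus $P+\xi=PS_\U(P)$.
\end{proof}

From now on we use $p=P(z)$ as the local coordinate at $z=\infty$. Define functions holomorphic near $p=0$ by
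$$
L(p)=\frac{p}{G(z)},\qquad u_k(p)=\frac{\varphi\left(\Y^k(z-\X)^{-1}\right)}{G(z)}\quad(k\in\Z),\qquad e=u_1.
$$
Note that $L(0)=\varphi(\X)$ and $e(0)=\varphi(\Y)$. By \eqref{Sdef} we have $L=1/(S_\U S_\V)$, so the second part of Proposition \ref{kernel} gives
\be\label{SLe}
\frac1{S_\V}=L+e,\qquad \frac1{S_\U}=\frac{L}{L+e}.
\ee
Conversely, these two equations determine $L$ and $e$.

Since $w(z\Phi-H)=z(w\Phi-G)+P-Q$, identity \eqref{main} can be written as
$$
\big(w(P+\eta)-z(Q+\xi)\big)(w\Phi-G)=(P-Q)(Q+\xi).
$$
We substitute $G=p/L$, $\xi=pe/L$ and $z=(1+p)L/p$, and obtain
\be\label{Omega}
\frac{w\Phi}{G}-1=\frac{(p-Q)M}{wp(p+\eta)-(1+p)M},\qquad M=QL+pe.
\ee
The left hand side equals $\sum_{k\ge1}u_kw^{-k}$ near $w=\infty$, and it equals $-\sum_{k\ge0}u_{-k}w^k$ near $w=0$.

A Laurent polynomial $\sum a_ky^k$ has constant regression if and only if $\sum a_ku_k$ is constant. Hence
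\be\label{rank}
N_{m,n}=m+n-r_{m,n},
\ee
where $r_{m,n}$ is the dimension of the span of $u_{-m},\dots,u_n$ modulo constants.

Our examples will be defined through \eqref{SLe}, so we need a way to recognize $S$-transforms. Let $S_0$ be one of the functions \eqref{Slaws}. In the Poisson case assume $\lambda>1$ and put $p(s)=\sqrt\lambda\,s$. In the binomial case assume $\sigma,\theta>1$ and put
$$
p(s)=\frac{(\sigma+\theta)s}{s_0-s},\qquad s_0=\sqrt{\theta(\sigma+\theta-1)/\sigma}>1.
$$
In both cases direct substitution shows that
\be\label{Jouk}
\frac{1+p(s)}{p(s)\,S_0(p(s))}=c_0+c_1\left(s+\frac1s\right),
\ee
where $I_0=[c_0-2c_1,c_0+2c_1]$ is the support of the distribution. We call $D=\{p(s):|s|\le1\}$ the \emph{disc} of the distribution. It contains $0$ and $-1$ in its interior. In the binomial case it contains neither $-\sigma$ nor $-\sigma-\theta$.

The next lemma adapts the idea with which Bercovici and Voiculescu \cite{BV} disproved the free Cram\'er theorem.

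\begin{lemma}\label{pert}
Suppose that the functions $1/S_\eps$ are holomorphic in a fixed neighbourhood of $D$, are real on the real axis, and converge uniformly there to $1/S_0$ as $\eps\to0$. Then for small $\eps$ the function $S_\eps$ is the $S$-transform of a probability measure. Its support lies in any prescribed neighbourhood of $I_0$ once $\eps$ is small enough.
\end{lemma}

\begin{proof}
Put $\zeta(p)=(1+p)/(pS_\eps(p))$ and write $\zeta(p(s))=c_0+c_1J_\eps(s)/s$. By \eqref{Jouk}, $J_\eps(s)\to1+s^2$ uniformly on $|s|\le R$ for some $R>1$. Let $O_1$ be the set of $x\in\C$ at distance less than $2\delta$ from $[-2,2]$, and let $O_2$ be the set at distance greater than $\delta$. Choose $\delta$ so small that $-c_0/c_1\in O_2$ and that both roots of $1+s^2=xs$ lie in $|s|<R$ for all $x\in\overline{O_1}$.

For small $\eps$ we apply Rouch\'e's theorem to the equation $J_\eps(s)=xs$. For $x\in O_2$ it has exactly one root $s(x)$ in $|s|<1$. This root is holomorphic in $x$ and vanishes at infinity. For $x\in O_1$ it has exactly two roots in $|s|<R$. Their sum $\Sigma(x)$ and their squared difference $\Delta(x)$ are holomorphic, are real for real $x$, and tend uniformly to $x$ and $x^2-4$. So $\Delta$ has exactly two zeros $x_\pm$, which are simple, real and close to $\pm2$. Since $O_1\cap O_2$ is connected, one branch of $(\Sigma\pm\sqrt\Delta)/2$ continues $s(x)$ to $\C\setminus[x_-,x_+]$.

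Consequently $F(z)=p\big(s((z-c_0)/c_1)\big)$ is holomorphic outside an interval $I\subset(0,\infty)$ close to $I_0$. It satisfies $F(\bar z)=\overline{F(z)}$, $\zeta(F(z))=z$, and $zF(z)\to1/S_\eps(0)>0$ at infinity. As $\zeta$ is real on the real axis, $F(z)$ is not real for non-real $z$. Hence $\Im F<0$ in the upper half-plane, and $F$ is the Cauchy transform of a positive measure on $I$, which we write as $x\,\mu(dx)$. Finally, $\zeta(-1)=0$ and $-1$ is interior to $D$, so $F(0)=-1$. This means that $\mu$ has mass one, and $S_\mu=S_\eps$ by \eqref{Sdef}.
\end{proof}

\begin{lemma}\label{half}
Let $\sum_{j\ge0}g_jt^j=a(t)/b(t)$, where $a,b$ are polynomials with $a(0)b(0)\ne0$ and $\deg a<\deg b\le2$. Then at least $\lceil l/2\rceil$ of the numbers $g_0,\dots,g_{l-1}$ are non-zero.
\end{lemma}

\begin{proof}
We have $g_0\neq0$, and for $j\ge2$ the number $g_j$ is a linear combination of $g_{j-1}$ and $g_{j-2}$. If two consecutive terms vanished, $a/b$ would be a polynomial, which it is not.
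\end{proof}

\section{Main results}

We begin with the regression of order $1$.

\begin{theorem}\label{th1}
There exist an admissible pair $(\U,\V)$, with $\U$ invertible and not free binomial and $\V$ not free Poisson, and a bounded real Borel function $h$ with $h(\X)\ne0$ and $\varphi(\Y h(\Y))=0$, such that
\be\label{rankone}
\varphi(f(\Y)|\X)=\varphi(f(\Y))\,\I+\varphi\big(f(\Y)h(\Y)\big)\,h(\X)
\ee
for every Borel function $f$ bounded on the spectrum of $\Y$. In particular, $\varphi(\Y|\X)$ is constant and $N_{m,n}\ge m+n-1$ for all $m,n\ge0$.
\end{theorem}

No example can do better. If $N_{m,n}=m+n\ge2$, then one of the theorems of \cite{SW,Sz} applies.

\begin{proof}
\emph{Construction.} Fix $\sigma>2$ and $\alpha=1/\sigma$. The discs of $\nu(2\sigma,\alpha)$ and $\beta(\sigma,\sigma)$ do not contain the zero $-\sigma$ of $1+\alpha p$. Hence for small $\eps>0$ the function
$$
\tau(p)=\frac{2\eps p^2}{1+\alpha p}\left(1+\sqrt{1+\frac{4\eps p^3(1+p)}{(1+\alpha p)^2}}\,\right)^{-1}
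$$
is holomorphic in a fixed neighbourhood of both discs, where it tends uniformly to $0$ with $\eps$. It solves the equation
\be\label{tau}
\tau\,\big(1+\alpha p+p(1+p)\tau\big)=\eps p^2.
\ee
Put
$$
L=1+\alpha p+p\tau,\qquad e=1.
$$
For $\eps=0$ formulas \eqref{SLe} give $\nu(2\sigma,\alpha)$ and $\beta(\sigma,\sigma)$. By Lemma \ref{pert}, for small $\eps>0$ they define an admissible pair with $\U$ invertible. The function $L=1+\alpha p+\eps p^3+\dots$ is not affine, and $L=1/S_\V-1=1/(S_\U-1)$. By \eqref{Slaws}, $\V$ is not free Poisson and $\U$ is not free binomial.

\emph{Symmetry.} Let $q=p/L(p)$ and $\Theta=p-q-\alpha pq$. Then $\Theta=p^2\tau/L$ and $1+\Theta=(1+\alpha p+p(1+p)\tau)/L$, so \eqref{tau} becomes
\be\label{curve}
\Theta(1+\Theta)=\eps p^2q^2.
\ee
By the implicit function theorem, near the origin this curve coincides with the graph of $p/L(p)=p(S_\U(p)-1)$. By \eqref{Sdef}, that graph is parametrized by
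$$
p=\varphi\left(\U(x-\U)^{-1}\right),\qquad q=\varphi\left((\I-\U)(x-\U)^{-1}\right)
$$
for $x$ near infinity. Replacing $(\U,x)$ by $(\I-\U,1-x)$ replaces $(p,q)$ by $(-q,-p)$, and this map preserves \eqref{curve}. Therefore $S_{\I-\U}=S_\U$. It follows that $(\X,\Y)$ and $(\Y,\X)$ have the same distribution. Since $e=1$, we get
$$
\xi(z)=G(z),\qquad \eta(w)=H(w)=G(w),\qquad Q(w)=P(w).
$$

\emph{The regressions.} Define $Z(z)=(z-1-\alpha P)/P$. For $(p,q)=(P,G)$ we have $Z=(1+\Theta)/(PG)$, so \eqref{curve} gives
$$
Z-\frac\eps Z=\frac1{PG}.
$$
Identity \eqref{main} now reads $\big((w-1)P-(z-1)Q\big)\Phi=PG-QH$. In terms of $Z$ this is
$$
PQ\,\big(Z(w)-Z(z)\big)\,\Phi=PGQH\,\big(Z(w)-Z(z)\big)\left(1+\frac{\eps}{Z(z)Z(w)}\right).
$$
Thus
\be\label{K}
\Phi(z,w)=G(z)G(w)+\eps K(z)K(w),\qquad K(z)=\frac{G(z)P(z)}{z-1-\alpha P(z)}.
\ee
Write $K(z)=\sum_{j\ge0}k_jz^{-j-1}$. As $\varphi(\X)=L(0)=1$, we have $k_0=k_1=0$ and $k_2=1$. Comparing coefficients in \eqref{K} gives
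$$
\varphi(\X^i\Y^j)=\varphi(\X^i)\varphi(\Y^j)+\eps k_ik_j.
$$
Define $h$ by $\sqrt\eps\,h(\X)=\varphi(\Y^2|\X)-\varphi(\Y^2)\I$. Then
\be\label{hk}
\varphi(\Y^jh(\Y))=\varphi(\X^jh(\X))=\sqrt\eps\,k_j,\qquad j\ge0.
\ee
Hence $h(\X)\ne0$, $\varphi(\Y h(\Y))=0$, and \eqref{rankone} holds for polynomials $f$. Both sides of \eqref{rankone} are $L^2$-continuous in $f$, which gives the general case. The functions with constant regression form the kernel of one linear functional, so $N_{m,n}\ge m+n-1$.
\end{proof}

\begin{corollary}\label{convex}
Let $f$ be a continuous real function on $(0,\infty)$ which is neither strictly convex nor strictly concave. Then there is an admissible pair, with $\U$ not free binomial and $\V$ not free Poisson, for which $\varphi(\Y|\X)$ and $\varphi(f(\Y)|\X)$ are both constant.
\end{corollary}

\begin{proof}
For a pair constructed above put $\ell(g)=\eps^{-1/2}\varphi(g(\Y)h(\Y))$. Let the spectrum of $\X$ lie in $[1-\delta,1+\delta]$. Each of the three factors $G$, $P$ and $1/(z-1-\alpha P)$ of $K$ is the Cauchy transform of a probability measure on $I=[1-\delta-\sqrt\alpha,1+\delta+\sqrt\alpha]$. For the last factor, note that its denominator maps the upper half-plane to itself, and that $|\alpha P|<\sqrt\alpha$ at real points outside $I$.

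By \eqref{hk} and the residue theorem, for a polynomial $g$ the number $\ell(g)=\frac1{2\pi i}\oint gK\,dz$ is an average of second divided differences of $g$ with nodes in $I$. By approximation,
\be\label{dd}
\min_I g''\le2\ell(g)\le\max_I g''\qquad\text{for real }g\in C^2(I).
\ee
Let $\sigma\to\infty$, with $\eps\to0$ fast enough. By Lemma \ref{pert} the spectra of $\U$ and $\V$ shrink to $\{1/2\}$ and $\{2\}$. We obtain a sequence of examples with functionals $\ell_j$ and intervals $I_j$ shrinking to $\{1\}$.

Write $f_c(y)=f(cy)$. If $\ell_j(f_c)=0$ for some $j$ and $c>0$, then the $j$-th example with $\V$ replaced by $c\V$ has the required properties. Suppose this never happens. By continuity, the sign of $\ell_j(f_c)$ does not depend on $c$. Passing to a subsequence, and to $-f$ if necessary, we may assume that it is always positive.

For a smooth probability density $\rho$ with compact support in $(0,\infty)$, the function $g=\int f_c\,\rho(c)\,dc$ is smooth and satisfies $\ell_j(g_c)>0$ for all $j$ and $c$. Letting $j\to\infty$ in \eqref{dd} gives $g''\ge0$. Letting $\rho$ concentrate at $1$, we see that $f$ is convex. Since $f$ is not strictly convex, it is affine near some point $c$. Then $\ell_j(f_c)=0$ for large $j$, a contradiction.
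\end{proof}

The regression of order $-1$ leaves much less freedom.

\begin{theorem}\label{th2}
Let $(\U,\V)$ be an admissible pair such that $\varphi(\Y^{-1}|\X)$ is constant. Assume that for some $m\ge1$ and $n\ge0$
$$
N_{m,n}>\left\lceil\frac{m+n}2\right\rceil.
$$
Then there are $\sigma,\alpha>0$ and $\theta>1$ such that $\U$ has the distribution $\beta(\sigma,\theta)$ and $\V$ has the distribution $\nu(\sigma+\theta,\alpha)$.
\end{theorem}

\begin{proof}
We use the positive constants
$$
a=\varphi(\X),\quad b=\varphi(\X\Y^{-1}),\quad c=\varphi(\Y),\quad d=\varphi(\Y^{-1}),\quad\gamma=\varphi(\X\Y^{-2}).
$$
Near $w=0$ we have $Q=-1-q(w)$ and $\eta=-b-s(w)$, where $q(w)=dw+\dots$ and $s(w)=\gamma w+\dots$. With $F=L-pe$, formula \eqref{Omega} becomes
$$
\sum_{k\ge0}u_{-k}w^k=\frac{(1+p+q)(F+qL)}{(1+p)(F+qL)-wp(b-p+s)}.
$$
In particular $(1+p)u_{-1}=d+p(b-p)/F$. The assumption $u_{-1}=d$ therefore gives
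\be\label{Le}
L=pe+\frac{b-p}{d}.
\ee

Suppose that $e$ is constant, so that $e=c$. Then $L=b/d+\alpha p$ with $\alpha=c-1/d$. We have $\alpha\ge0$ by the Cauchy--Schwarz inequality, and $\alpha\neq0$ by \eqref{SLe}, because $\V$ is not scalar. Now \eqref{SLe} and \eqref{Slaws} give the conclusion, with $\sigma=b/(d\alpha)$ and $\theta=c/\alpha$, as in \cite[Theorem 4.1]{Sz}. In view of \eqref{rank}, it remains to prove that
\be\label{goal}
r_{m,n}\ge\left\lfloor\frac{m+n}2\right\rfloor\qquad\text{if $e$ is not constant.}
\ee

We eliminate $L$ by \eqref{Le}. Put $\chi=1/(b-p)$. For negative orders we get
\be\label{neg}
\sum_{k\ge0}u_{-k}w^k=\left(1+\frac q{1+p}\right)\left(1+\frac{A}{1+vq-A}\right),
\ee
where
$$
v=1+dp\chi e,\qquad A=\frac{dp}{1+p}\,w\,(1+\chi s).
$$
For positive orders let $t=1/w$, so that $Q=ct+\dots$ and $\eta=at+\dots$. Then \eqref{Omega} gives
\be\label{pos}
\sum_{k\ge1}u_kt^k=\frac{(1-Q/p)\,B}{1+\eta/p-(1+p)B/p},\qquad B=t\left((1+Q)e+\frac{b-p}{d}\,\frac Qp\right).
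\ee
These formulas express every $u_k$ as a polynomial in $e$ with coefficients in $\C(p)$. For $k\ge1$, the polynomial $u_k$ has degree $k$, coefficients in $\C[1/p]$, and leading coefficient $(1+1/p)^{k-1}$. The polynomial $u_{-k}$ has degree $k-1$.

If $e$ is transcendental over $\C(p)$, it follows that
\be\label{max}
r_{m,n}\ge\max(n,m-1),
\ee
and this implies \eqref{goal}.

So let $e$ be algebraic. By a \emph{branch} at $p_0\in\C\cup\{\infty\}$ we mean a root of the minimal polynomial of $e$, given by a convergent Puiseux series at $p_0$. A linear relation among the $u_k$ remains true when $e$ is replaced by any branch. We will prove independence by comparing rates of growth as $p\to p_0$ along a ray. Limits of power series in $w$ or $t$ are taken coefficientwise.

\smallskip
\emph{Case 1: some branch is unbounded at a point $p_0\notin\{0,-1\}$.} On this branch $u_k$ has the exact order $e^k$ for $k\ge1$, so $r_{m,n}\ge n$. Also $v\to\infty$ and $\chi/v\to0$. After the substitution $w\mapsto w/v$ we have $q\to0$, $vq\to dw$ and $vA\to Cw$, where $C=\lim dp/(1+p)\ne0$. Hence
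$$
\frac{vA}{1+vq-A}\to\frac{Cw}{1+dw}.
$$
By \eqref{neg}, $u_{-k}$ has the exact order $v^{k-1}$ for $k\ge2$. This proves \eqref{max} again.

\smallskip
\emph{Case 2: all branches are bounded at all points $p_0\notin\{0,-1\}$.} We first check that $e$ is not rational. Suppose it is. Since $e$ is holomorphic at $0$, its only possible pole is $-1$. By \eqref{Sdef} and \eqref{SLe},
$$
(L+e)(p)=\frac{p}{\varphi((x-\V)^{-1})}\qquad\text{for }p=\varphi\left(\V(x-\V)^{-1}\right).
$$
As $L+e$ is rational, this identity continues from large $x$ to $x=0$, where it gives $(L+e)(-1)=1/\varphi(\V^{-1})$. By freeness $d=\varphi(\V^{-1})\varphi((\I-\U)^{-1})=\varphi(\V^{-1})(1+b)$. On the other hand, $L+e=(1+p)e+(b-p)/d$ by \eqref{Le}. So $(1+p)e$ vanishes at $-1$, and $e$ has no pole at all. This is impossible, since $e$ is not constant.

Thus there are at least two branches at every point. We will separate the negative orders at $p=b$ and the positive orders at $p=0$. For two distinct branches $e_1,e_2$ at the same point we write
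$$
\Delta_k=\frac{u_k(p,e_1)-u_k(p,e_2)}{e_1-e_2}.
$$
If a combination of the $u_k$ is constant, then the same combination of the $\Delta_k$ is zero.

\emph{The point $p=b$.} Here $\chi\to\infty$, while for $k\ge0$ all $u_k$ and $\Delta_k$ stay bounded. Put $C=db/(1+b)$.

Suppose first that some branch tends to $0$, so that $v=o(\chi)$ on it. Let $\Lambda=v$ if $v^2/\chi\to\infty$, and $\Lambda=\chi^{1/2}$ otherwise. Then $\Lambda\to\infty$ and $\Lambda=o(\chi)$. The limits $l_1=\lim v/\Lambda$ and $l_2=\lim\chi/\Lambda^2$ are finite and not both zero. After the substitution $w\mapsto w/\Lambda$ we have $q\to0$, $vq\to l_1dw$ and $\Lambda^2A/\chi\to C\gamma w^2$. By \eqref{neg}, for $k\ge2$,
$$
u_{-k}=\chi\Lambda^{k-2}\big(g_{k-2}+o(1)\big),\qquad\sum_j g_jw^j=\frac{C\gamma}{1+l_1dw-l_2C\gamma w^2}.
$$

If no branch tends to $0$, take two distinct branches $e_1,e_2$. By \eqref{neg},
$$
\sum_k\Delta_{-k}w^k=-\left(1+\frac q{1+p}\right)\frac{dp\,\chi qA}{(1+v_1q-A)(1+v_2q-A)}.
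$$
After the substitution $w\mapsto w/\chi$ we have $\chi q\to dw$ and $\chi A\to Cw(1+\gamma w)$. Hence, for $k\ge2$,
$$
\Delta_{-k}=\chi^{k-1}\big(g_{k-2}+o(1)\big),\qquad\sum_jg_jw^j=\frac{-d^2bC\,(1+\gamma w)}{\prod_{i=1,2}\big(1+d^2b\,e_i(b)\,w\big)}.
$$

In either situation Lemma \ref{half} applies. The set $J_-=\{2\le k\le m:g_{k-2}\ne0\}$ therefore has at least $\lfloor m/2\rfloor$ elements. For $k\in J_-$ the quantities $u_{-k}$, respectively $\Delta_{-k}$, tend to infinity at pairwise different rates.

\emph{The point $p=0$.} Let $e_1$ be the original function $e$, so that $e_1(0)=c$, and let $e_2$ be another branch. Denote the corresponding denominators in \eqref{pos} by $D_1,D_2$. Then
$$
\sum_{k\ge1}\Delta_kt^k=\frac{t(1+Q)(1-Q/p)(1+\eta/p)}{D_1D_2}.
$$
If $e_2$ is bounded, let $\Lambda=1/p$. By \eqref{Le} we have $b/d=L(0)=a$, so after the substitution $t\mapsto t/\Lambda$
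$$
D_i\to1+(a-e_i(0))t-ac\,t^2.
$$
For $i=1$ this limit is $(1-ct)(1+at)$, which is also the limit of $(1-Q/p)(1+\eta/p)$. If $e_2$ is unbounded, let $\Lambda=e_2/p$. The substitution $t\mapsto t/\Lambda$ then gives $Q/p\to0$, $\eta/p\to0$, $D_1\to1$ and $D_2\to1-t$. Thus
$$
\Delta_k=\Lambda^{k-1}\big(\tilde g_{k-1}+o(1)\big),\qquad k\ge1,
$$
where $\sum_j\tilde g_jt^j$ equals $1/(1+(a-e_2(0))t-ac\,t^2)$ or $1/(1-t)$, respectively. By Lemma \ref{half}, the set $J_+=\{1\le k\le n:\tilde g_{k-1}\ne0\}$ has at least $\lceil n/2\rceil$ elements.

Now suppose that a combination of the functions $u_{-k}$, $k\in J_-$, and $u_k$, $k\in J_+$, is constant. The behaviour at $p=b$ shows that the coefficients of the first group vanish. The behaviour at $p=0$ then shows the same for the second group. Hence $r_{m,n}\ge\lfloor m/2\rfloor+\lceil n/2\rceil$, which implies \eqref{goal}.
\end{proof}

Finally we show that the bound in Theorem \ref{th2} is attained.

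\begin{theorem}\label{th3}
There exists an admissible pair $(\U,\V)$, with $\U$ invertible and not free binomial and $\V$ not free Poisson, such that $\varphi(\Y^{-1}|\X)$ is constant and
$$
N_{m,n}=\min(m,n+1)\qquad\text{for all }m\ge1,\ n\ge0.
$$
This number equals $\lceil(m+n)/2\rceil$ when $m-n\in\{0,1,2\}$.
\end{theorem}

\begin{proof}
Fix $\sigma,\theta>1$ and put
$$
L=\sigma+p+\eps p^2,\qquad e=\theta+\eps p.
$$
For $\eps=0$ formulas \eqref{SLe} give $\nu(\sigma+\theta,1)$ and $\beta(\sigma,\theta)$. By Lemma \ref{pert}, for small $\eps>0$ they define an admissible pair with $\U$ invertible. The function $1/S_\V=L+e$ is not affine, so $\V$ is not free Poisson. The function $1/(S_\U-1)=L/e$ has a pole, because $L(-\theta/\eps)=\sigma+\theta(\theta-1)/\eps>0$. So $\U$ is not free binomial.

By \eqref{Omega},
\be\label{quot}
\frac{w\Phi}{G}=\frac{wp(p+\eta)-(1+Q)M}{wp(p+\eta)-(1+p)M},\qquad M=\eps(1+Q)p^2+(\theta+Q)p+\sigma Q.
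\ee
Fix a large $w$. The numerator is a quadratic polynomial in $p$ with leading coefficient $w-\eps(1+Q)^2$. The denominator is a cubic polynomial with leading coefficient $-\eps(1+Q)$.

The left hand side of \eqref{quot} is holomorphic in a disc around $p=0$ which does not depend on $w$. As $w\to\infty$, the denominator divided by $w$ tends to $p^2$, so for large $w$ it has two zeros in this disc, counted with multiplicity. Both must cancel against the numerator. Hence \eqref{quot} is the reciprocal of an affine function of $p$. Its value at $p=0$ is $1+Q=wH$, and comparing leading coefficients we find
$$
\frac\Phi G=\frac{H(w)}{1-\kappa(w)p},\qquad\kappa(w)=\frac{\eps wH(w)^2}{1-\eps wH(w)^2}.
$$
By analytic continuation this holds near $w=0$ as well.

The function $\kappa$ has a simple zero at $w=\infty$. Since $H(0)=-\varphi(\Y^{-1})\neq0$, it also has a simple zero at $w=0$. The expansions of $\Phi/G=H\sum_j\kappa^jp^j$ at these two points are $\sum_{k\ge0}u_kw^{-k-1}$ and $-\sum_{k\ge0}u_{-k-1}w^k$. It follows that for every $k\ge0$ both $u_k$ and $u_{-k-1}$ are polynomials in $p$ of degree exactly $k$. In particular $u_{-1}$ is constant and $r_{m,n}=\max(n,m-1)$. Formula \eqref{rank} completes the proof.
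\end{proof}

\end{document}
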